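# A short proof for pairwise comparisons in spectral ranking on Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Li proposed an $O(1)$ rule for comparing two entries of the principal eigenvector of $\mathbf A$. Their main theorem states that its correct rate in Erdős–Rényi graphs tends to one. For a fixed edge probability, we give a short proof that uses only Hoeffding's inequality and the central limit theorem, with no eigenvalue estimate. The rule depends on a starting vector. We cover every starting vector that is chosen from the two rows being compared and puts a vanishing share of its weight on each other node, and we show that this weight condition is necessary. For the explicit $O(1)$ constructions considered here, the error probability is $O(\sqrt{\log n/n})$. A separate argument, using a standard norm bound and a stronger weight condition, treats edge probabilities down to $\log n/n$.

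**Keywords:** Spectral ranking; Eigenvector; Erdős–Rényi graph; Hoeffding's inequality

## 1. Introduction

Spectral ranking orders the nodes of a network by the entries of the nonnegative principal eigenvector (**PE**) of a matrix $\mathbf A$. Tang and Li [1] observed that two entries can often be compared without computing **PE**, by inspecting the initial behavior of an ordinary differential equation (ODE). Their main theorem says that in Erdős–Rényi (ER) graphs the comparison is correct with probability tending to one.

Earlier approaches to such questions pass through the spectrum. Tang's sequel on PageRank [2] expands the starting vector in eigenvectors and studies an angle between two vectors built from the eigenvalues. It converts that angle into a probability under an assumption on the distribution of the coefficients. In random graph theory, Mitra [3] proved that **PE** is entrywise close to a constant vector. Abbe, Fan, Wang and Zhong [4] obtained a first-order approximation, which for ER graphs is proportional to the degree vector, from spectral norm bounds and a leave-one-out analysis. Dionigi et al. [5] proved a central limit theorem for the entries in a sparse regime by a resolvent expansion. The principle that **PE** follows the degrees is therefore known.

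This paper proves the theorem of [1], for a fixed edge probability, without spectral estimates. The quantity computed by the rule is the value of a linear function at the starting vector. One application of Hoeffding's inequality shows that this function has the sign of the degree difference, both at the starting vector and at every column of $\mathbf A$. Since **PE** is a nonnegative combination of those columns, the theorem follows. We assume that the starting vector is chosen from the two relevant rows and is not concentrated on other nodes, or alternatively that it is close to the all-ones vector. Without some restriction the statement is false.

The text of [1] available to us ends at the conditions (2) below. We therefore take the explicit decision rule and the construction (7) from [2], and our comparison of proofs refers to [2–5]. In what follows, bold letters denote vectors and matrices, $\mathbf e_k$ is the $k$th coordinate vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or operator norm.

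## 2. Motivation from the case of nested neighborhoods

We first put the rule in algebraic form, and then explain the idea of the proof in an easy case. Let $\mathbf A=(a_{km})$ be the adjacency matrix of a graph on $n$ nodes, with degrees $d_k$ and largest eigenvalue $\lambda\ge0$. To compare nodes $i\ne j$, Tang and Li consider

$$\dot{\mathbf x}=(\mathbf x^T\mathbf x)\mathbf A\mathbf x-(\mathbf x^T\mathbf A\mathbf x)\mathbf x, \tag{1}$$

with a positive starting vector $\mathbf x(0)=\mathbf w$ such that

$$x_i(0)=x_j(0),\qquad \dot x_i(0)=\dot x_j(0),\qquad \ddot x_i(0)\ne\ddot x_j(0). \tag{2}$$

The node with the larger initial acceleration is ranked higher. Define

$$\mathbf u=\mathbf A(\mathbf e_i-\mathbf e_j),\qquad D=\sum_k u_k=d_i-d_j,\qquad f(\mathbf y)=\mathbf u^T\mathbf A\mathbf y=(\mathbf A^2\mathbf y)_i-(\mathbf A^2\mathbf y)_j .$$

Every $u_k$ lies in $\{-1,0,1\}$.

**Lemma 1.** *Let $\mathbf w$ be positive with $w_i=w_j$. Then $\dot x_i(0)=\dot x_j(0)$ if and only if $\mathbf u^T\mathbf w=0$, and in that case $\ddot x_i(0)-\ddot x_j(0)=\|\mathbf w\|^4f(\mathbf w)$* (proved by differentiation in Appendix A; compare [2, Eq. (8)]).

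Thus the rule is correct exactly when $f(\mathbf w)(\mathrm{PE}_i-\mathrm{PE}_j)>0$.

Suppose that every neighbor of $j$ is a neighbor of $i$. Then row $i$ of $\mathbf A$ dominates row $j$, and $\lambda(\mathrm{PE}_i-\mathrm{PE}_j)=\sum_l u_l\,\mathrm{PE}_l\ge0$. This familiar observation (see, e.g., [6]) needs no information about the sizes of the entries of **PE**.

Neighborhoods in an ER graph with fixed edge probability are almost never nested. However, the observation applies equally to powers of $\mathbf A$. For the third power it reads

$$\lambda^3(\mathrm{PE}_i-\mathrm{PE}_j)=\sum_l \mathrm{PE}_l\, f(\mathbf A\mathbf e_l). \tag{3}$$

So it suffices to show that $f$ has the same strict sign at the $n+1$ vectors $\mathbf w,\mathbf A\mathbf e_1,\dots,\mathbf A\mathbf e_n$.

Section 3 does this and completes the proof of the main theorem. The later sections are supplements. Section 4 treats explicit starting vectors and the rate of convergence, Section 5 examines the assumptions, and Section 6 concludes.

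## 3. Determining the sign of $(\mathrm{PE}_i-\mathrm{PE}_j)$ in ER graphs

Let the graph follow the ER model $G(n,p)$. The entries $a_{km}=a_{mk}$, $k<m$, are independent Bernoulli($p$) variables, and the diagonal is zero.

By Lemma 1, the two equalities in (2) involve only rows $i$ and $j$ of $\mathbf A$. Call $\mathbf w$ *local* if it is a function of these rows and, possibly, of auxiliary random choices independent of $\mathbf A$. Put

$$\rho=\frac{\sum_{k\ne i,j}w_k^2}{\|\mathbf w\|_1^2}.$$

If $\mu=\max_{k\ne i,j}w_k/\|\mathbf w\|_1$, then $\mu^2\le\rho\le\mu$. Hence $\rho\to0$ says that no node other than $i,j$ keeps a fixed share of the weight.

**Theorem 1.** *Fix $p\in(0,1)$. Let $\mathbf w$ be local and positive, with $w_i=w_j$, and suppose that $\rho\to0$ in probability as $n\to\infty$. Then*

$$\Pr\big(f(\mathbf w)(\mathrm{PE}_i-\mathrm{PE}_j)>0\big)\to1 .$$

*In particular, if $\mathbf w$ also satisfies the second equality in (2), then with probability tending to one the accelerations differ and the rule is correct.*

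We use Hoeffding's inequality [7] in the following form. For independent Bernoulli($p$) variables $\xi_r$, constants $c_r$ and $s>0$,

$$\Pr\Big(\Big|\sum_r c_r(\xi_r-p)\Big|>s\Big)\le2\exp\Big(-2s^2\Big/\sum_r c_r^2\Big).$$

**Lemma 2.** *Fix a set $S\supseteq\{i,j\}$ of at most three nodes. Condition on the rows indexed by $S$ and on the auxiliary choices. Let $\mathbf y\ge0$ be determined by these data and vanish on $S$. Then for each $\tau>0$, with probability at least $1-2e^{-\tau^2}$,*

$$\big|f(\mathbf y)-pD\|\mathbf y\|_1\big|\le4\|\mathbf y\|_1+\tau\sqrt n\,\|\mathbf y\| .$$

*Proof.* Write

$$f(\mathbf y)-pD\|\mathbf y\|_1=\sum_{m\notin S}\sum_k u_k(a_{km}-p)y_m=R+X, \tag{4}$$

where $R$ collects the terms with $k\in S\cup\{m\}$. Then $|R|\le4\|\mathbf y\|_1$, and

$$X=\sum_{k<m,\ k,m\notin S}c_{km}(a_{km}-p),\qquad c_{km}=u_ky_m+u_my_k .$$

The conditioning fixes the $c_{km}$ and reveals none of the edges in this sum. Since $c_{km}^2\le2(y_k^2+y_m^2)$, we have $\sum c_{km}^2\le2n\|\mathbf y\|^2$. Apply Hoeffding's inequality with $s=\tau\sqrt n\|\mathbf y\|$; the case $\mathbf y=\mathbf 0$ is trivial. ∎

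*Proof of Theorem 1.* Let $\sigma$ be the sign of $D$.

*Step 1: the starting vector.* Rescale so that $\|\mathbf w\|_1=1$, and write $\mathbf w=z(\mathbf e_i+\mathbf e_j)+\mathbf y$ with $y_i=y_j=0$. Then $\|\mathbf y\|^2=\rho$ and $z+p\|\mathbf y\|_1\ge p(1-z)\ge p/2$. Also,

$$f(\mathbf e_i+\mathbf e_j)=(\mathbf A^2)_{ii}-(\mathbf A^2)_{jj}=D.$$

By Lemma 2 with $S=\{i,j\}$, with probability at least $1-2e^{-\tau^2}$,

$$\sigma f(\mathbf w)\ge \tfrac12p|D|-4-\tau\sqrt{n\rho}. \tag{5}$$

*Step 2: the columns.* Given $l$, take $S=\{i,j,l\}$, and let $\mathbf y$ be $\mathbf A\mathbf e_l$ with its entries in $S$ set to zero. This changes $f$ by at most $3n$, because $|f(\mathbf e_m)|\le n$ for every $m$.

The number $\|\mathbf y\|_1=\|\mathbf y\|^2\le n$ is binomial with parameters $n-|S|$ and $p$. By Hoeffding's inequality, it is at least $np/2$ except with exponentially small probability. Lemma 2 with $\tau=2\sqrt{\log n}$ now gives, with probability $1-O(n^{-4})$,

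$$\sigma f(\mathbf A\mathbf e_l)\ge n\big(\tfrac12p^2|D|-7-2\sqrt{\log n}\big).$$

Take a union bound over $l$ and use (3). With probability $1-O(n^{-3})$,

$$|D|>T:=2p^{-2}\big(7+2\sqrt{\log n}\big)\quad\Longrightarrow\quad\sigma(\mathrm{PE}_i-\mathrm{PE}_j)>0. \tag{6}$$

*Step 3: the degree difference.* The variable $D=\sum_{k\ne i,j}(a_{ik}-a_{jk})$ is a sum of $n-2$ i.i.d. terms with mean zero and variance $2p(1-p)$. By the central limit theorem, $D/\sqrt n$ converges to a law with no atom at zero. For fixed $\tau$, both $T/\sqrt n$ and $(4+\tau\sqrt{n\rho})/\sqrt n$ tend to zero in probability. So, with probability tending to one, $|D|>T$ and the right side of (5) is positive.

Hence $f(\mathbf w)$ and $\mathrm{PE}_i-\mathrm{PE}_j$ both have the sign $\sigma\neq0$ with probability at least $1-2e^{-\tau^2}-o(1)$. Since $\tau$ is arbitrary, the theorem follows. ∎

If $\rho\to0$ in probability uniformly over pairs, the error probability also tends to zero uniformly. Markov's inequality then shows that the fraction of correctly compared pairs tends to one in probability.

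## 4. Implementation details

An $O(1)$ implementation changes a bounded number of entries of $\mathbf 1$, so that $f(\mathbf w)$ can be read from stored entries and row sums of $\mathbf A$ and $\mathbf A^2$. The simplest choice is

$$\mathbf w=\mathbf 1+|D|\mathbf e_h,\qquad h\ne i,j,\quad u_h=-\sigma,$$

with $\mathbf w=\mathbf 1$ when $D=0$. It satisfies $w_i=w_j$ and $\mathbf u^T\mathbf w=0$.

The construction of [2, Eq. (9)] takes a set $J\supseteq\{i,j\}$ and a node $h\notin J$ with $u_hu(J)<0$, where $u(J)=\sum_{k\in J}u_k$. For a fixed $\varepsilon>0$ and $\zeta=-\sum_{k\notin J\cup\{h\}}u_k$, it sets

$$w_h=\varepsilon+\max(0,\zeta/u_h),\qquad w_k=\frac{\zeta-w_hu_h}{u(J)}\quad(k\in J),\qquad w_k=1\quad\text{otherwise}. \tag{7}$$

We have adjusted the sign of $\zeta$ in the middle formula so that $\mathbf u^T\mathbf w=0$. The entries on $J$ equal $(w_h-\zeta/u_h)/|u(J)|$, so every altered entry lies in $(0,\varepsilon+|\zeta|]$. Moreover, $|\zeta|\le|D|+|J|+1$.

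The required indices exist, with $|J|=3$, whenever $\mathbf u$ takes both signs outside $\{i,j\}$. This fails with probability at most $2(1-p(1-p))^{n-2}$. For bounded $|J|$, both constructions satisfy

$$\|\mathbf w-\mathbf 1\|_1\le K(1+|D|) \tag{8}$$

for a constant $K$. The next result covers every such vector, even one selected after inspecting all of $\mathbf A$.

**Corollary 1.** *Fix $p\in(0,1)$. There is $C=C(p)$ such that the following holds with probability $1-O(1/n)$. For all pairs $i\ne j$ and all vectors $\mathbf w$ with $w_i=w_j$,*

$$|D|\ge C\sqrt{\log n}\,\Big(1+\frac{\|\mathbf w-\mathbf 1\|_1}{\sqrt n}\Big)\quad\Longrightarrow\quad f(\mathbf w)(\mathrm{PE}_i-\mathrm{PE}_j)>0 .$$

*In particular, under (8) the error probability for a given pair is $O(\sqrt{\log n/n})$.*

*Proof.* Fix a pair and let $\tau=2\sqrt{\log n}$. With probability $1-O(n^{-3})$, we have (6) together with

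$$\sigma f(\mathbf 1)\ge n(\tfrac12p|D|-4-\tau),\qquad |D|\le\tau\sqrt n,\qquad |f(\mathbf e_m)|\le3\tau\sqrt n\quad(m\ne i,j).$$

These bounds follow, in order, from (5), Hoeffding's inequality, and Lemma 2 with $\mathbf y=\mathbf e_m$. Since $f(\mathbf e_i+\mathbf e_j)=D$, linearity gives

$$\sigma f(\mathbf w)\ge n(\tfrac12p|D|-4-\tau)-3\tau\sqrt n\,\|\mathbf w-\mathbf 1\|_1$$

for every $\mathbf w$ with $w_i=w_j$. Choose $C$ large and take a union bound over pairs.

Under (8) and for large $n$, the premise of the implication holds once $|D|\ge2C\sqrt{\log n}$. Finally, $D$ is the difference of two independent binomial variables with parameters $n-2$ and $p$, so each of its values has probability $O(n^{-1/2})$. ∎

## 5. Scope of the assumptions

For local starting vectors, the condition on $\rho$ in Theorem 1 cannot be weakened.

**Proposition 1.** *Fix $p\in(0,1)$, and let $\mathbf w$ be local and positive with $w_i=w_j$. If $\rho$ does not tend to zero in probability, then*

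$$\limsup_{n\to\infty}\Pr\big(f(\mathbf w)(\mathrm{PE}_i-\mathrm{PE}_j)<0\big)>0$$

(proved in Appendix B).

For example, add $n^2\mathbf e_m$ to the first construction of Section 4, where $m\ne i,j$ is the first node with $u_m=0$. Such a node exists with probability tending to one. The equalities in (2) are preserved, but $\rho\to1$. On the event in Proposition 1, all three conditions in (2) hold and the rule gives the wrong order. Thus (2) alone does not imply a correct rate tending to one.

The edge probability may also decrease with $n$. Unlike Theorem 1, this extension uses a spectral norm bound.

**Proposition 2.** *Let $\log n/n\le p=p(n)\le1/2$, and let $\mathbf w$ be local and positive with $w_i=w_j$. If $\rho/p\to0$ in probability, then the conclusion of Theorem 1 holds. The condition on $\rho$ is satisfied under (8)* (proved in Appendix C).

## 6. Conclusion

For fixed $p$, the rule of Tang and Li with a local starting vector has correct rate tending to one exactly when $\rho\to0$ in probability. The proof of convergence rests on one fact: with high probability, a degree gap above a constant multiple of $\sqrt{\log n}$ makes one row of $\mathbf A^3$ dominate the other. Nonnegativity passes this order to **PE**, and the estimate that proves the dominance also fixes the sign computed by the rule.

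## Appendix A. Proof of Lemma 1

By (1), $\mathbf x^T\dot{\mathbf x}=0$, so $c=\mathbf x^T\mathbf x=\|\mathbf w\|^2$ is constant. With $r=\mathbf x^T\mathbf A\mathbf x$, we have

$$\dot{\mathbf x}=c\mathbf A\mathbf x-r\mathbf x,\qquad \ddot{\mathbf x}=c\mathbf A\dot{\mathbf x}-\dot r\mathbf x-r\dot{\mathbf x}.$$

Subtract entry $j$ from entry $i$ at time zero. The first equation gives $\dot x_i(0)-\dot x_j(0)=c\,\mathbf u^T\mathbf w$. When this vanishes, the second gives $\ddot x_i(0)-\ddot x_j(0)=c\,\mathbf u^T\dot{\mathbf x}(0)=c^2f(\mathbf w)$. ∎

## Appendix B. Proof of Proposition 1

Normalize and condition as in Step 1. By (4), $f(\mathbf w)=M+X$, where $M$ is fixed by the conditioning and $|M|\le|D|+4$. The coefficients of $X$ satisfy $|c_{km}|\le1$. With $N=\sum_{k\ne i,j}u_k^2$,

$$\sum c_{km}^2=N\rho+(\mathbf u^T\mathbf y)^2-2\sum_k u_k^2y_k^2\ge(N-2)\rho .$$

Choose $\eta>0$ and a subsequence along which $\Pr(\rho\ge\eta)\ge\eta$. We know that $N/n\to2p(1-p)$ in probability and that $D/\sqrt n$ is asymptotically normal. So, for a large constant $L$, the event

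$$\rho\ge\eta,\qquad N-2\ge p(1-p)n,\qquad |M|\le L\sqrt n,\qquad D\ne0$$

eventually has probability at least $\eta/2$ along the subsequence.

On this event, $X$ is conditionally a sum of independent centered terms bounded by one, with variance at least $p^2(1-p)^2\eta n$. By the Berry–Esseen theorem, its standardized distribution function is uniformly within $O(n^{-1/2})$ of the standard normal distribution function $\Phi$. Hence $\sigma X<-L\sqrt n$, and therefore $\sigma f(\mathbf w)<0$, with conditional probability at least

$$\Phi\Big(-\frac{L}{p(1-p)\sqrt\eta}\Big)-o(1).$$

On the other hand, $\Pr(|D|>T)\to1$, so (6) gives $\sigma(\mathrm{PE}_i-\mathrm{PE}_j)>0$ with probability tending to one. ∎

## Appendix C. Proof of Proposition 2

Let $d=np$, and write $O_P$ and $o_P$ for orders in probability. The variable $D/\sqrt{2d(1-p)}$ is asymptotically standard normal, since the summands of $D$ are bounded and its variance diverges. Markov's inequality gives $\|\mathbf u\|=O_P(\sqrt d)$. Under (8), $\|\mathbf w-\mathbf 1\|_1=O_P(\sqrt d)$, so $\rho=O_P(1/n)=o_P(p)$. This proves the last assertion.

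*The starting vector.* Normalize and condition as in Step 1. Since $u_j=-u_i=a_{ij}$, the remainder in (4) is $R=-(a_{ij}+p)\mathbf u^T\mathbf y$, and $|R|\le a_{ij}+p=O_P(p)$. The conditional variance of $X$ is at most $2p\|\mathbf u\|^2\rho=o_P(p^2d)$. Chebyshev's inequality gives

$$\sigma f(\mathbf w)\ge\tfrac12p|D|-o_P(p\sqrt d),$$

which is positive with probability tending to one.

*The eigenvector.* We use the leave-one-out idea, as in [4]. Delete nodes $i,j$ to obtain an adjacency matrix $\mathbf H$ of order $n'=n-2$. Let $\mathbf b_i,\mathbf b_j$ be columns $i,j$ of $\mathbf A$ restricted to the remaining nodes, and put $\mathbf g=\mathbf b_i-\mathbf b_j$. These three vectors have norm $O_P(\sqrt d)$.

We need the following case of [8, Theorem 5.2]. If a graph on $m$ nodes has independent edges of probability at most $d/m$, with $d\ge\log m$, then its adjacency matrix is within $C_0\sqrt d$ of its expectation in operator norm, with probability at least $1-1/m$. Here $C_0$ is an absolute constant.

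It follows that $\|\mathbf H-p\mathbf 1\mathbf 1^T\|=O_P(\sqrt d)$. By Weyl's inequality, $\lambda_1(\mathbf H)=(1+o_P(1))d$ and $\lambda_2(\mathbf H)=O_P(\sqrt d)$. Let $\mathbf q$ be a nonnegative unit principal eigenvector of $\mathbf H$, chosen as a function of $\mathbf H$. Projecting its eigenvalue equation orthogonally to $\mathbf 1$ shows that $\|\mathbf q-\mathbf 1/\sqrt{n'}\|=o_P(1)$. The vector $\mathbf g$ is independent of $\mathbf H$ and has independent centered entries of variance at most $2p$. By Chebyshev's inequality,

$$\mathbf g^T\mathbf q=D/\sqrt{n'}+o_P(\sqrt p).$$

Let $\mathbf v$ be **PE** scaled to unit length. The same norm bound for $\mathbf A$ shows that $\lambda$ is simple with probability tending to one. By symmetry of the nodes, $v_i^2$ and $v_j^2$ have mean $1/n$ conditionally on that event. Thus $v_i,v_j=O_P(n^{-1/2})$.

Write the restriction of $\mathbf v$ to the remaining nodes as $\alpha\mathbf q+\mathbf r$, with $\alpha\ge0$ and $\mathbf r\perp\mathbf q$. Then

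$$(\lambda\mathbf I-\mathbf H)(\alpha\mathbf q+\mathbf r)=v_i\mathbf b_i+v_j\mathbf b_j .$$

Since $\lambda\ge\lambda_1(\mathbf H)$, projection orthogonally to $\mathbf q$ gives $\|\mathbf r\|=O_P(\sqrt p/d)$. Consequently $\alpha=1-o_P(1)$ and $\mathbf g^T\mathbf r=o_P(\sqrt p)$. Subtracting rows $i$ and $j$ of $\mathbf A\mathbf v=\lambda\mathbf v$ yields

$$(\lambda+a_{ij})(v_i-v_j)=\mathbf g^T(\alpha\mathbf q+\mathbf r)=\frac{D+o_P(\sqrt d)}{\sqrt{n'}} .$$

Hence $v_i-v_j$ also has the sign $\sigma\ne0$ with probability tending to one. ∎
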